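\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}

\title{Bernstein and Poisson tail bounds for sums of selections from arrays of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study $T=\sum_{i=1}^n a_{i,\pi_1(i),\dots,\pi_{d-1}(i)}$, where the array has entries in $[0,1]$ and the $\pi_j$ are independent uniform permutations. With $\mu=\E[T]$, we prove that $\P(|T-\mu|\ge t)\le2\exp\{-t^2/(2\mu+2t/3)\}$ for all $n,d\ge2$. These are the optimal constants of the independent case. For $d=3$ they replace the constants $12$ and $6$ of Banerjee and Sordello \cite{BS}. We also prove the Poisson bound $\E e^{\lambda T}\le\exp\{\mu(e^\lambda-1)\}$, $\lambda\ge0$, in every dimension whenever $\mu\ge\min\{2,1+C_0\log n/n\}$, with $C_0$ absolute. This threshold is asymptotically sharp, since for $d\ge3$ the bound can fail at $\mu=1-1/n$. The main tool is a new inequality between a permanent and the exponential means of its rows.
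\end{abstract}

\section{Arrays and Tail Bounds}

Fix $n,d\ge2$ and an array $\{a_{i_1,\dots,i_d}\}$ indexed by $[n]^d$, where $[n]=\{1,\dots,n\}$. Its entries lie in $[0,1]$ unless we say otherwise. We study the statistic
\begin{equation}\label{defT}
T:=\sum_{i=1}^n a_{i,X_i},\qquad X_i:=(\pi_1(i),\dots,\pi_{d-1}(i)),
\end{equation}
where $\pi_1,\dots,\pi_{d-1}$ are independent uniform permutations of $[n]$, and we write $\mu=\E[T]$. For $d=2$ this is Hoeffding's statistic $T_3=\sum_i a_{i,\sigma(i)}$ \cite{Hoe}, and in general it is a sum over a discrete Latin hypercube sample. Chatterjee \cite{Cha} proved that
$\P(|T_3-\E[T_3]|\ge t)\le2\exp\{-t^2/(4\E[T_3]+2t)\}$.
Banerjee and Sordello carried his exchangeable pair argument over to the three dimensional statistics
\[
T_1=\sum_{i,j}a_{i,j,\sigma(i)}\qquad\text{and}\qquad T_2=\sum_i a_{i,\sigma(i),\pi(i)},
\]
and proposed the case of general $d$ as a further problem.

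\begin{theorem}[\cite{BS}]\label{old}
For a three dimensional array with entries in $[0,1]$,
\begin{align*}
\P(|T_1-\E[T_1]|\ge t)&\le2\exp\Big\{-\frac{t^2}{n(4\E[T_1]+2t)}\Big\},\\
\P(|T_2-\E[T_2]|\ge t)&\le2\exp\Big\{-\frac{(t-3+O(1/n))^2}{12\E[T_2]+18+6(1+O(1/n))(t-3)}\Big\}.
\end{align*}
\end{theorem}

\noindent
We show that the constants of the independent case are valid in every dimension, and we locate the mean at which the stronger Poisson bound starts to hold. Let $h(u)=(1+u)\log(1+u)-u$.

\begin{theorem}\label{main}
Let $n,d\ge2$, let the entries lie in $[0,1]$, and let $\mu>0$.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\begin{align}
\P(|T-\mu|\ge t)&\le2\exp\Big\{-\frac{t^2}{2\mu+2t/3}\Big\},\label{bern}\\
\P(T\le\mu-t)&\le\exp\Big\{-\frac{t^2}{2\mu}\Big\}.\label{lower}
\end{align}
\item[(b)] There is an absolute constant $C_0$ such that, if $\mu\ge\min\{2,\,1+C_0\frac{\log n}{n}\}$, then
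\begin{equation}\label{poi}
\E e^{\lambda T}\le\exp\{\mu(e^\lambda-1)\}\qquad\text{for all }\lambda\ge0,
\end{equation}
and consequently $\P(T\ge\mu+t)\le e^{-\mu h(t/\mu)}$ for all $t\ge0$.
\item[(c)] If $d\ge3$, then for each $\mu\in\{\frac1n,\frac2n,\dots,\frac{n-1}n\}$ some $0$--$1$ array with $\E[T]=\mu$ violates \eqref{poi}.
\end{enumerate}
\end{theorem}

\noindent
The case $d=3$ covers $T_2$. Since $T_1/n$ is the statistic \eqref{defT} of the matrix $(n^{-1}\sum_j a_{i,j,k})_{i,k}$, the case $d=2$ gives
\[
\P(|T_1-\E[T_1]|\ge t)\le2\exp\Big\{-\frac{t^2}{n(2\E[T_1]+2t/3)}\Big\}.
\]
The constants in \eqref{bern} are optimal (Remark \ref{opt}). The same method gives Bennett's inequality with a variance in place of the mean, at the cost of an additive constant.

\begin{theorem}\label{benn}
Let $n,d\ge2$. Suppose that for each $i$ the real numbers $a_{i,x}$, $x\in[n]^{d-1}$, lie in an interval of length one. Put $V=\sum_i\Var(a_{i,X_i})$ and $\nu=V+\frac32$. Then for $t\ge0$
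\[
\max\{\P(T\ge\mu+t),\ \P(T\le\mu-t)\}\le e^{-\nu h(t/\nu)}.
\]
If moreover the $dn$ sums of the array obtained by fixing one index are all equal, one may take $\nu=\Var(T)+2$.
\end{theorem}

\noindent
For $d=2$, Bernstein type bounds in terms of the variance were obtained by Goldstein and I\c slak \cite{GI}, whose denominator is $2\Var(T_3)+16t$, by Bercu, Delyon and Rio \cite{BDR}, and by Albert \cite{Alb}. Polaczyk \cite{Pol} proved Bennett type bounds, among them $\P(T_3>\mu+t)\le\exp\{-\frac t4\log(1+\frac t{4\mu})\}$. In two dimensions \eqref{poi} can also be deduced, for every $\mu$, from a theorem of Zykov (Remark \ref{zyk}). The content of (b) and (c) therefore lies in $d\ge3$.

For general $d$, Gnewuch and Hebbinghaus \cite{GH} obtain Hoeffding and Bernstein type bounds for indicators of differences of anchored boxes, with a prefactor exponential in $d$. The closest results that we know for arbitrary arrays are the permanent inequalities of Carlen, Lieb and Loss \cite{CLL} and of Bristiel and Caputo \cite{BC}. Applied to one permutation at a time, they give the Chernoff exponent of the independent sum multiplied by $1/2$ and by $\log n!/(n\log n)\approx1-1/\log n$, respectively. The latter factor is sharp for bounds by $\ell_p$ norms of the rows. To remove it we use a different kind of mean.

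\section{On permanents and generalized means}

We write $\av{f}$ for the uniform average of a function $f$ on a finite set, and $\Cov$ for the corresponding covariance. Fix $\theta>0$ and a smooth function $\Gamma$ on $[0,\theta]$ with $\Gamma'>0$. If $b$ takes values in $[0,\theta]$, its $\Gamma$-mean is $M_\Gamma(b)=\Gamma^{-1}(\av{\Gamma(b)})$.

\begin{definition}
The function $\Gamma$ is \emph{admissible} if every matrix $(b_{ij})\in[0,\theta]^{n\times n}$, with rows $b_1,\dots,b_n$, satisfies
\begin{equation}\label{adm}
\frac1{n!}\per(1+b_{ij})=\E\prod_{i=1}^n(1+b_{i\sigma(i)})\le\prod_{i=1}^n\big(1+M_\Gamma(b_i)\big),
\end{equation}
where $\sigma$ is a uniform permutation.
\end{definition}

\noindent
Such an inequality passes to all dimensions without loss. The argument is the usual tensorization of Brascamp--Lieb inequalities.

\begin{lemma}\label{tens}
If $\Gamma$ is admissible and $f_1,\dots,f_n:[n]^{d-1}\to[0,\theta]$, then
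\[
\E\prod_i(1+f_i(X_i))\le\prod_i\big(1+M_\Gamma(f_i)\big).
\]
\end{lemma}

\begin{proof}
Condition on $\pi_1,\dots,\pi_{d-2}$ and apply \eqref{adm} to $\pi_{d-1}$. This replaces $f_i$ by the function $x\mapsto M_\Gamma(f_i(x,\cdot))$ on $[n]^{d-2}$, which takes values in $[0,\theta]$ and has the same $\Gamma$-mean as $f_i$. Now use induction on $d$.
\end{proof}

\noindent
The following inequality is our main tool.

\begin{theorem}\label{perm}
For every $\theta>0$ and $\gamma\ge2/n$, the function $\Gamma(x)=(e^{\gamma x}-1)/\gamma$ is admissible. Equivalently, every $n\times n$ matrix $W$ with entries $w_{ij}\ge1$ satisfies
\[
\frac{\per W}{n!}\le\prod_{i=1}^n\frac1\gamma\log\Big(\frac1n\sum_{j=1}^ne^{\gamma w_{ij}}\Big).
\]
\end{theorem}

\noindent
Bounds on permanents by products over the rows have a long history; besides \cite{CLL,BC}, see the Orlicz norm bounds of Gurvits and Samorodnitsky \cite{GS}. Unlike those bounds, Theorem \ref{perm} is not homogeneous and makes use of the lower bound on the entries.

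For means between $1$ and $2$ we need $\gamma$ close to $1/n$. Throughout, put
\[
\eta=\min\Big\{1,\frac{1+2\theta}{n-1}\Big\}.
\]

\begin{proposition}\label{fine}
There are absolute constants $A,A',n_0$ such that, for $n\ge n_0$ and $0<\theta\le n-1$, the function
\[
\Gamma(x)=\int_0^x(1+u)^\varepsilon e^{\gamma u}\,du,\qquad
\varepsilon=\frac{A\eta}n,\qquad\gamma=\frac1n\Big(1+A'\frac{\log n}n\Big),
\]
is admissible.
\end{proposition}

\section{Strategy of the Proofs}

Write $a_i$ for the function $x\mapsto a_{i,x}$, and put $p_i=\av{a_i}$, $p=\mu/n$ and $\theta=e^\lambda-1$, where $\lambda>0$. Suppose that $\Gamma$ is admissible and convex, with $\Gamma(0)=0$ and $\Gamma'(0)=1$. Then $x\le\Gamma(x)$, so that $M_\Gamma(\theta a_i)\le\av{\Gamma(\theta a_i)}\le p_i\Gamma(\theta)$. Since $e^{\lambda a}\le1+\theta a$ on $[0,1]$, Lemma \ref{tens} and the AM--GM inequality give
\begin{equation}\label{master}
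\E e^{\lambda T}\le\big(1+p\,\Gamma(\theta)\big)^n.
\end{equation}
If $\mu\ge2$, Theorem \ref{perm} allows the choice $\gamma=p$, and the right side of \eqref{master} is then exactly $e^{\mu\theta}$. This proves \eqref{poi} for $\mu\ge2$.

To prove admissibility we maximize the ratio of the two sides of \eqref{adm} and show that every row of a maximizer is constant. The first order conditions express the derivatives $q_{ij}$ of the log-permanent through $\Gamma'$. If $\Gamma$ is convex enough, they force $q_{ij}$ to be strongly correlated with $b_{ij}$ along each nonconstant row. A comparison of two columns shows that no matrix has so large a correlation.

Comparing two columns of an extremal matrix is a familiar idea from the proofs of van der Waerden's conjecture. The correlation that we estimate is, up to normalization, the derivative of the permanent as the rows are averaged, in the spirit of the heat flow in \cite{CLL}. The additional ingredient is the expansion of $\prod_i(1+b_{i\sigma(i)})$: the rows that contribute the term $1$ are matched to their columns uniformly at random.

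\section{Proofs of the results}

\subsection{A criterion for admissibility}

A \emph{test function} is a function of one of the following three forms, where $r,L\ge0$:
\begin{equation}\label{test}
x^2,\qquad 2(x-r)^2,\qquad (x-r)^2+\eta\min\{x-r,L\}^2+2r(x-r-L)_+.
\end{equation}
The third form is used only for Proposition \ref{fine}. Given $(b_{ij})\in[0,\theta]^{n\times n}$, let $W=(1+b_{ij})$, $\bar b_i=\av{b_i}$ and $q_{ij}=\partial\log\per W/\partial b_{ij}$. Thus $q_{ij}\per W$ is the permanent of $W$ with row $i$ and column $j$ deleted, and
\begin{equation}\label{euler}
\sum_jq_{ij}(1+b_{ij})=1\qquad\text{for every }i.
\end{equation}

\begin{lemma}\label{exch}
For any test functions $\varphi_1,\dots,\varphi_n$,
\[
n\sum_{i,j}q_{ij}(b_{ij}-\bar b_i)\le\sum_{i,j}q_{ij}\varphi_i(b_{ij}).
\]
\end{lemma}

\begin{proof}
In this proof, choose a permutation $\tau$ and a set $\I\subset[n]$ with joint probability $\prod_{k\notin\I}b_{k\tau(k)}/\per W$. Put $\J=\tau(\I)$ and $F=|\I|$. Given $\I$ and $\J$, the restriction of $\tau$ to $\I$ is a uniform bijection onto $\J$. Hence
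\[
q_{ij}=\P(i\in\I,\ \tau(i)=j)=\E\Big[\frac{\ind(i\in\I,\ j\in\J)}F\Big].
\]
Here and below a fraction with zero numerator is read as zero. For $j\ne l$ define
\[
D^i_{jl}=\E\Big[\frac{\ind(i\in\I;\ j,l\in\J)}{F(F-1)}\Big].
\]

Fix $j\ne l$ and put $z_i=b_{ij}-b_{il}$. For $i\ne k$, let $Q_{ik}\per W$ be the permanent of $W$ with rows $i,k$ and columns $j,l$ deleted. Then
\[
Q_{ik}=\P(i,k\in\I,\ \tau(i)=j,\ \tau(k)=l)=\E\Big[\frac{\ind(i,k\in\I;\ j,l\in\J)}{F(F-1)}\Big].
\]
Expansion along a column gives $q_{ij}=\sum_{k\ne i}(1+b_{kl})Q_{ik}$ and $q_{il}=\sum_{k\ne i}(1+b_{kj})Q_{ik}$. Therefore
\[
\sum_i(q_{ij}-q_{il})z_i=-\sum_{i\ne k}Q_{ik}z_iz_k
=\E\Big[\frac{\ind(j,l\in\J)}{F(F-1)}\Big(\sum_{i\in\I}z_i^2-\Big(\sum_{i\in\I}z_i\Big)^2\Big)\Big]
\le\sum_iD^i_{jl}z_i^2.
\]
Summing over $j<l$, we obtain
\begin{equation}\label{twocol}
n\sum_{i,j}q_{ij}(b_{ij}-\bar b_i)\le\sum_i\sum_{j<l}D^i_{jl}(b_{ij}-b_{il})^2.
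\end{equation}

Now fix $i$, omit it from $b,q,D$, and write $D(x,y)=\sum_{j\ne l}D_{jl}x_jy_l$. The definitions give $\sum_{l\ne j}D_{jl}\le q_j$. We claim that
\begin{equation}\label{neg}
-D(y,y)\le\eta\sum_jq_jy_j^2\qquad\text{for all }y\in\mathbb R^n.
\end{equation}
Discarding the square $(\sum_{j\in\J}y_j)^2$ as before, we find
\[
-D(y,y)\le\sum_jy_j^2\,\E\Big[\ind(i\in\I,\ \tau(i)=j)\frac{\ind(F\ge2)}{F-1}\Big].
\]
Given $\tau$, the rows belong to $\I$ independently, each with probability at least $1/(1+\theta)$. So, given $\tau$ and $i\in\I$, the variable $F-1$ dominates a binomial with parameters $n-1$ and $1/(1+\theta)$, and the conditional mean of $1/F$ is at most $(1+\theta)/n$. Moreover
\[
\frac{\ind(F\ge2)}{F-1}\le\min\Big\{1,\frac1{n-1}\Big(\frac{2n}F-1\Big)\Big\},
\]
because $\frac{n-1}{F-1}=1+\frac{n-F}{F-1}\le1+\frac{2(n-F)}F$ for $2\le F\le n$. This proves \eqref{neg}.

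For $r\ge0$ and $x_j=b_j-r$ we have
\[
\sum_{j<l}D_{jl}(b_j-b_l)^2\le\sum_jq_jx_j^2-D(x,x).
\]
It remains to bound the right side by $\sum_jq_j\varphi(b_j)$. For the first form in \eqref{test}, take $r=0$, so that $D(x,x)\ge0$. For the second, use \eqref{neg} and $\eta\le1$. For the third, write $x=y+y'$ with $y_j=\min\{x_j,L\}\ge-r$ and $y_j'=(x_j-L)_+\ge0$. Then
\[
-D(x,x)\le-D(y,y)-2D(y,y')\le\eta\sum_jq_jy_j^2+2r\sum_jq_jy_j'.\qedhere
\]
\end{proof}

\noindent
For a single vector $b\in[0,\theta]^n$ we use the notation
\[
\bar b=\av b,\quad S=n\bar b,\quad c=\max_jb_j,\quad M=M_\Gamma(b),\quad
\Delta=\av{(1+b)\Gamma'(b)}-(1+M)\Gamma'(M).
\]

\begin{proposition}\label{crit}
Suppose that for every nonconstant $b\in[0,\theta]^n$ there is a test function $\varphi$ with $\varphi(c)\le Sc$ and
\begin{equation}\label{row}
n\Cov(b,\Gamma'(b))+S\Delta>\av{\Gamma'(b)\varphi(b)}.
\end{equation}
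Then $\Gamma$ is admissible.
\end{proposition}

\begin{proof}
Take a maximizer of $\log\per W-\sum_i\log(1+M_\Gamma(b_i))$ over $[0,\theta]^{n\times n}$. If all its rows are constant, it gives equality in \eqref{adm}, and we are done.

Otherwise let $b$ be any nonconstant row, let $q$ be the corresponding row of $(q_{ij})$, and take $\varphi$ from the hypothesis. Put
\[
\tilde q_j=\frac{\partial\log(1+M)}{\partial b_j}=\frac{\Gamma'(b_j)}{n(1+M)\Gamma'(M)},\qquad
\ell(x)=(n+S)x-\varphi(x).
\]
By maximality, $q_j-\tilde q_j$ is nonpositive if $b_j=0$, zero if $0<b_j<\theta$, and nonnegative if $b_j=\theta$. In the last case $b_j=c$. As $\ell(0)\le0\le\ell(c)$, we have $(q_j-\tilde q_j)\ell(b_j)\ge0$ for every $j$. Using \eqref{euler}, and then $(n+S)b_j=n(b_j-\bar b)+S(1+b_j)$, we get
\begin{align*}
n\sum_jq_j(b_j-\bar b)-\sum_jq_j\varphi(b_j)
&=\sum_jq_j\ell(b_j)-S\ \ge\ \sum_j\tilde q_j\ell(b_j)-S\\
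&=\frac{n\Cov(b,\Gamma'(b))+S\Delta-\av{\Gamma'(b)\varphi(b)}}{(1+M)\Gamma'(M)}>0.
\end{align*}
For a constant row the left side vanishes with $\varphi(x)=2(x-\bar b)^2$. Summing over the rows contradicts Lemma \ref{exch}.
\end{proof}

\subsection{The two permanent inequalities}

Fix a nonconstant $b\in[0,\theta]^n$. For $s\ge0$, let $\av{\cdot}_s$ be the average with probability weights $\rho_j\propto e^{sb_j}$, and let $m_s$ and $v_s$ be the mean and variance of $b$ under it. These are the first two derivatives of $\log\av{e^{sb}}$. With $Z=\av{e^{\gamma b}}$, it follows that
\[
I_0:=\frac1\gamma\int_0^\gamma v_s\,ds=\frac{m_\gamma-\bar b}\gamma>0,\qquad
I_1:=\frac1\gamma\int_0^\gamma sv_s\,ds=m_\gamma-\frac{\log Z}\gamma.
\]
Hence, when $\Gamma'(x)=e^{\gamma x}$,
\begin{equation}\label{expcase}
\Cov(b,\Gamma'(b))=Z\gamma I_0,\qquad\Delta=ZI_1.
\end{equation}
We need two derivative bounds, the first of which uses $b_j+b_l\le S$ for $j\ne l$:
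\begin{align}
\frac d{ds}\av{b^2}_s&=\sum_{j<l}\rho_j\rho_l(b_j+b_l)(b_j-b_l)^2\le Sv_s,\label{d1}\\
\frac d{ds}v_s&=\av{(b-m_s)^3}_s\le(c-m_s)v_s.\label{d2}
\end{align}
They will be inserted in the following identity, valid for Lipschitz functions $G$:
\begin{equation}\label{parts}
G(\gamma)=\frac1\gamma\int_0^\gamma\big(G(s)+sG'(s)\big)\,ds.
\end{equation}

\begin{proof}[Proof of Theorem \ref{perm}]
By continuity we may assume $\gamma>2/n$. We first show that
\begin{equation}\label{half}
v_s\le m_s^2\quad\Longrightarrow\quad c-m_s\le S/2.
\end{equation}
The largest weight $\rho^*$ sits at an entry equal to $c$. So $m_s\le\rho^*S$ and $\av{b^2}_s\ge\rho^*c^2\ge m_sc^2/S$. If $v_s\le m_s^2$, then $\av{b^2}_s\le2m_s^2$, whence $m_s\ge c^2/(2S)\ge c-S/2$.

Let $G(s)=\min\{\av{b^2}_s,2v_s\}$. Wherever $G$ is differentiable, its derivative is that of a function attaining the minimum. The second function attains it only if $v_s\le m_s^2$. Thus \eqref{d1}, \eqref{d2} and \eqref{half} give $G'(s)\le Sv_s$ almost everywhere, and \eqref{parts} yields
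\[
G(\gamma)\le2I_0+SI_1<n\gamma I_0+SI_1.
\]
If $v_\gamma>m_\gamma^2$, take $\varphi(x)=x^2$; then $\varphi(c)\le Sc$ because $c\le S$. Otherwise take $\varphi(x)=2(x-m_\gamma)^2$; then $\varphi(c)\le Sc$ by \eqref{half}. In both cases $\av{\Gamma'(b)\varphi(b)}=ZG(\gamma)$. By \eqref{expcase}, condition \eqref{row} holds, and Proposition \ref{crit} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fine}]
Put
\[
K=e^2,\quad L=16K^2,\quad A=2K^2(1+2L),\quad A'=K^3(17+10A),\quad\delta=\frac{\log n}n.
\]
Choose $n_0\ge128K^3$ so that $A'\delta\le1$ for $n\ge n_0$. Then $1/n\le\gamma\le2/n$, $\gamma\theta\le2$ and $n^\varepsilon\le1+2A\delta\le2$. For $0\le s\le\gamma$ the weights $\rho_j$ are within a factor $K$ of $1/n$. Writing $v=v_0>0$, we therefore have
\begin{equation}\label{comp}
Z\le K,\qquad m_s\le K\bar b,\qquad v_s,\,I_0\in[v/K,\,Kv],\qquad SI_1\ge\frac{\bar bv}{2K}.
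\end{equation}

We compare the three terms of \eqref{row} with those for $\varepsilon=0$. Differentiation shows that $\Gamma'(u)-e^{\gamma u}-\varepsilon\log(1+u)$ is nondecreasing. Hence
\[
\Cov(b,\Gamma'(b))\ge Z\gamma I_0+\varepsilon H,\qquad
H:=\Big\langle(b-\bar b)\log\frac{1+b}{1+\bar b}\Big\rangle\ge0.
\]
Next, the derivative of $(1+u)\Gamma'(u)$ is $(1+\varepsilon+\gamma+\gamma u)\Gamma'(u)$, and $\av{\int_M^b\Gamma'(u)\,du}=0$. So
\[
\Delta=\gamma\Big\langle\int_M^b(u-M)\Gamma'(u)\,du\Big\rangle
=\gamma\min_{0\le x\le\theta}\Big\langle\int_x^b(u-x)\Gamma'(u)\,du\Big\rangle,
\]
because the last average has derivative $\Gamma(x)-\Gamma(M)$ in $x$. The minimum is nondecreasing in $\varepsilon$, so $\Delta\ge ZI_1$ by \eqref{expcase}. Finally $\Gamma'(u)\le n^\varepsilon e^{\gamma u}$ on $[0,\theta]$. After division by $Z$, it is therefore enough to find a test function with $\varphi(c)\le Sc$ and
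\begin{equation}\label{goal}
n^\varepsilon\av{\varphi(b)}_\gamma<I_0+SI_1+\frac{A'\delta v+A\eta H}K.
\end{equation}

\emph{Case $c\ge S/2$.} Take $\varphi(x)=x^2$. Here $v\ge(c-\bar b)^2/n\ge n\bar b^2/16$, so $m_s^2\le16K^2v/n$. In particular $\av{b^2}_\gamma\le5K^2v$. By \eqref{d1} and \eqref{parts}, also $\av{b^2}_\gamma\le I_0+SI_1+16K^2v/n$. Consequently
\[
n^\varepsilon\av{b^2}_\gamma\le I_0+SI_1+K^2(16+10A)\delta v,
\]
which gives \eqref{goal}.

\emph{Case $c<S/2$.} Take the third test function, with $r=\bar b$ and the above $L$. Then $\varphi(c)\le2(c-\bar b)^2+2\bar b(c-\bar b)\le2c^2\le Sc$. By \eqref{d2}, \eqref{parts} and \eqref{comp},
\begin{equation}\label{spare}
v_\gamma\le I_0+\tfrac12SI_1\le I_0+SI_1-\frac{\bar bv}{4K}.
\end{equation}
Put $y=\min\{b-\bar b,L\}$. Since $v\le c\bar b\le n\bar b$, we have $(m_\gamma-\bar b)^2=\gamma^2I_0^2\le4K^2\bar bv/n$. Together with $(x-L)_+\le x^2/(4L)$, this gives
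\[
\av{\varphi(b)}_\gamma\le v_\gamma+\Big(\frac{4K^2}n+\frac K{2L}\Big)\bar bv+K\eta\av{y^2}
\le v_\gamma+\frac{\bar bv}{16K}+K\eta\av{y^2}.
\]
Hence
\[
n^\varepsilon\av{\varphi(b)}_\gamma\le v_\gamma+2KA\delta v+\frac{\bar bv}{8K}+2K\eta\av{y^2}.
\]
In view of \eqref{spare} and $A'>2K^2A$, it remains to check that
\[
2K\eta\av{y^2}\le\frac{\bar bv}{8K}+\frac{A\eta H}K.
\]
If $\bar b\ge L$, the first term on the right suffices, since $\eta\av{y^2}\le v$. If $\bar b<L$, the second suffices, since
\[
H\ge\Big\langle y\log\frac{1+\bar b+y}{1+\bar b}\Big\rangle\ge\frac{\av{y^2}}{1+2L}.\qedhere
\]
\end{proof}

\subsection{The tail bounds}

We first recall the variance of a Latin hypercube sum (see Stein \cite{St} and Owen \cite{Ow}). Let $a=\sum_{U\subset[d]}a^U$ be the orthogonal decomposition of the array in which $a^U$ depends only on the indices in $U$ and averages to zero in each of them. Applying one more independent uniform permutation to the first index does not change the law of $T$. Given one selected cell, the coordinates of another are then independent, each uniform on the $n-1$ remaining values. So conditional expectation multiplies $a^U$ by $(1-n)^{-|U|}$, and
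\begin{equation}\label{var}
\Var(T)=n\sum_{|U|\ge2}\big(1-(1-n)^{1-|U|}\big)\av{(a^U)^2}.
\end{equation}
For entries in $[0,1]$ we have $\sum_{U\ne\emptyset}\av{(a^U)^2}\le p(1-p)$, and hence
\begin{equation}\label{varb}
\Var(T)\le\frac{\mu(n-\mu)}{n-1}\le\mu\max\{1,2-\mu\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The case $\mu\ge2$ was settled after \eqref{master}. Choose $C_0\ge A'+8A$ so large that $C_0\log n/n\ge1$ for $2\le n<n_0$. We may then assume $n\ge n_0$ and $\mu\ge1+C_0\log n/n$.

Let $0<\theta=e^\lambda-1\le n-1$, and take $\Gamma$ from Proposition \ref{fine}. Since $p-\gamma\ge8A\log n/n^2$,
\[
\varepsilon\log(1+\theta)\le\frac{A\theta(1+2\log n)}{n(n-1)}\le\frac{4A\theta\log n}{n^2}\le\frac{(p-\gamma)\theta}2.
\]
The probability density proportional to $e^{\gamma u}$ on $[0,\theta]$ has mean at least $\theta/2$. By Jensen's inequality,
\[
\Gamma(\theta)\le e^{(p-\gamma)\theta/2}\int_0^\theta e^{\gamma u}\,du\le\int_0^\theta e^{pu}\,du=\frac{e^{p\theta}-1}p.
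\]
So \eqref{master} gives \eqref{poi} for $e^\lambda\le n$. For larger $\lambda$ the inequality persists, because $\frac d{d\lambda}\log\E e^{\lambda T}\le n\le\mu e^\lambda$. The tail bound is Markov's inequality with $e^\lambda=1+t/\mu$.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
We may assume $0<t\le\mu$. Suppose first that $\mu\ge2$, and put $\lambda=t/\mu\le1$ and $\theta=e^\lambda-1$. Apply Lemma \ref{tens} and Theorem \ref{perm}, with $\gamma=p$, to $f_i=\theta(1-a_i)$. Convexity gives $\av{e^{pf_i}}\le e^{p\theta}(1-p_i+p_ie^{-p\theta})$. By AM--GM and concavity of the logarithm,
\[
(\E e^{-\lambda T})^{1/n}\le1+\frac{e^{-\lambda}}p\log(1-p+pe^{-p\theta}).
\]
For $x\ge0$, the second derivative of $\log(1-p+pe^{-x})$ has the form $r(1-r)$ with $0\le r\le p$. It is thus at most $\kappa=\min\{\frac14,p(1-\frac p2)\}$, and
\[
(\E e^{-\lambda T})^{1/n}\le1-p\theta e^{-\lambda}+\tfrac12p\kappa\theta^2e^{-\lambda}.
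\]
Let $y=\lambda-\lambda^2/2$. As $\lambda\le1$, Taylor's formula gives
\[
\theta e^{-\lambda}\ge y+\frac{\lambda^3}8,\qquad
\theta^2e^{-\lambda}=2\cosh\lambda-2\le\lambda^2+\frac{\lambda^4}4=y^2+\lambda^3.
\]
Therefore
\[
(\E e^{-\lambda T})^{1/n}\le1-py+\frac{p\kappa y^2}2\le1-py+\frac{p^2y^2}2-\frac{p^3y^3}6\le e^{-py},
\]
and Markov's inequality gives \eqref{lower}.

Now let $\mu<2$. By Cantelli's inequality and \eqref{varb}, it is enough to show that
\[
e^{t^2/(2\mu)}\le1+\frac{t^2}{\mu\max\{1,2-\mu\}}.
\]
By convexity in $t^2$ we only need to check $t=\mu$. There the claim reads $e^{\mu/2}\le1+\mu$ if $1\le\mu<2$, and $e^{\mu/2}\le(1-\mu/2)^{-1}$ if $\mu<1$. Both hold.
\end{proof}

\begin{proof}[Proof of \eqref{bern}]
Put $u=t/\mu$, $h_0(u)=3u^2/(6+2u)$ and $\beta=\mu h_0(u)$. The claimed bound is $2e^{-\beta}$. For $\mu\ge2$ it follows from part (b), from \eqref{lower}, and from the classical inequality $h\ge h_0$. So assume $\mu<2$. We may also assume $\beta>\log2$.

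If $u\le1$, then $\beta\le3\mu/8<3/4$, and $\beta>\log2$ forces $\mu>1$. Chebyshev's inequality and \eqref{varb} bound the probability by $\mu/t^2\le1/(2\beta)<0.73<2e^{-3/4}$. From now on $u>1$, so only the upper tail contributes.

\emph{Case $n\ge4$.} Use \eqref{master} with $\gamma=2/n$. Its right side equals $(\E e^{2\theta\xi/n})^n$, where $\xi$ is Bernoulli with mean $\mu/2$. By Lyapunov's inequality this is nonincreasing in $n$. Using $\log x\le\log1.9-1+x/1.9$ and $4(\log1.9-1+1/1.9)<\log2$, we obtain
\[
\log\E e^{\lambda T}\le4\log\Big(1+\frac\mu2(e^{\theta/2}-1)\Big)\le\log2+\frac{20}{19}\mu(e^{\theta/2}-1).
\]
By Markov's inequality it suffices to find, for each $u\ge1$, a value $\theta$ such that
\[
\ell_\theta(u):=(1+u)\log(1+\theta)-\tfrac{20}{19}(e^{\theta/2}-1)\ge h_0(u).
\]
Since $\ell_\theta$ is affine and $h_0$ is convex, it is enough to compare them at the endpoints of the following intervals. The values of $\ell_\theta$ are rounded down.
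\[
\begin{array}{c|c|c|c}
\text{range of }u&\theta&\ell_\theta\text{ at the endpoints}&h_0\text{ at the endpoints}\\\hline
{[1,5]}&2&0.38,\quad4.78&0.375,\quad4.6875\\
{[5,7]}&2.5&4.89,\quad7.40&4.6875,\quad7.35\\
{[7,10.5]}&3&7.42,\quad12.27&7.35,\quad12.25\\
{[10.5,\infty)}&3.5&12.29&12.25
\end{array}
\]
On the last interval we also use $h_0'<3/2<\log4.5$.

\emph{Case $n\in\{2,3\}$.} We may assume $t\le n$. With $k=3n/2$ we have $2\mu/t^2=1/\beta-2/(3t)\le1/\beta-1/k$, and in particular $\beta<k$. By Cantelli's inequality and $\Var(T)\le n\mu/(n-1)$, it suffices to prove that
\[
e^\beta(1-\beta/k)\le2(1-\beta/k)+\frac{4(n-1)}n\beta.
\]
The left side equals $1$ at $\beta=0$ and is convex on $[0,k-2]$. Its maximum is $e^{k-1}/k$, which is below $2.5$ for $n=2$ and below $7.4$ for $n=3$. The right side is $2+4\beta/3$ or $2+20\beta/9$, respectively, and at $\beta=k-2$ it equals $10/3$ or $68/9>7.5$. So the inequality holds on $[0,k-2]$ by convexity, and beyond that point because the right side is increasing.
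\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
An array may ignore some of its indices, so it suffices to treat $d=3$. Let $(g_{i,k})$ be a $0$--$1$ matrix with all row and column sums equal to $r\in\{1,\dots,n-1\}$. Put $a_{i,j,k}=\ind(i=j)g_{i,k}$, so that $\mu=r/n$. The statistic $Y=\sum_ig_{i,\pi_2(i)}$ has mean $r$ and, by \eqref{var}, variance $r(n-r)/(n-1)$. Hence
\[
\E[T(T-1)]=\frac{\E[Y(Y-1)]}{n(n-1)}=\mu^2+\frac{\mu(1-\mu)}{(n-1)^2}.
\]
Thus $\Var(T)>\mu$, and \eqref{poi} fails for small $\lambda>0$.
\end{proof}

\begin{remark}
The Poisson tail bound itself can fail for small means. If $a_{i,j,k}=\ind(i=j=k)$, then $\mu=1/n$ and $\P(T=n)=(n!)^{-2}$. This exceeds the Poisson bound $e^{-\mu}(e\mu/n)^n$ by a factor of at least $e^{n-2}/n$.
\end{remark}

\begin{remark}\label{opt}
For fixed $r$ and $n\to\infty$, the $k$th factorial moment of the statistic $Y$ above tends to $r^k$. So $Y$ converges in law to a Poisson variable of mean $r$, and $Y$ can be realized in any dimension. Suppose that $\P(|T-\mu|\ge t)\le C\exp\{-t^2/(c_1\mu+c_2t)\}$ for all arrays of some fixed dimension. Letting $n\to\infty$ and then $r\to\infty$, Cram\'er's theorem gives $h(u)\ge u^2/(c_1+c_2u)$ for $u>0$. Since $h(u)=u^2/2-u^3/6+O(u^4)$, we must have $c_1\ge2$, and $c_2\ge2/3$ if $c_1=2$.
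\end{remark}

\begin{remark}\label{zyk}
The weighted form of Zykov's theorem \cite{Zy} concerns a graph with no clique of size $n+1$ and with nonnegative vertex weights of total $w$. It says that the products of the weights over the $k$-cliques sum to at most $\binom nk(w/n)^k$. For $d=2$, join two cells if they share neither a row nor a column, and give them the weights $a_{i,j}$. A given $k$-clique is selected with probability $(n-k)!/n!$. So $\E\prod_i(1+\theta a_{i,\sigma(i)})\le\sum_k(\mu\theta)^k/k!$, and \eqref{poi} holds for all $\mu$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{benn}]
Adding a constant to each $a_i$ changes neither $T-\mu$ nor $V$, so for the first assertion we may take the entries in $[0,1]$. Put $\omega(x)=e^x-1-x$ and $\psi(x)=2\omega(x)/x^2$, and recall that $\psi$ is increasing on $\mathbb R$. It suffices to prove
\begin{equation}\label{bmgf}
\E e^{\lambda(T-\mu)}\le e^{\nu\omega(\lambda)}\qquad(\lambda>0),
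\end{equation}
since Markov's inequality then gives the upper tail, and the array $1-a$ gives the lower tail. We may assume $\theta=e^\lambda-1\le n/\nu$. Beyond that point the logarithmic derivative of the right side of \eqref{bmgf} is at least $n$, while that of the left side is at most $n$.

Let $\gamma=2/n$, $V_i=\av{(a_i-p_i)^2}$ and $y=e^{\lambda a_i}-e^{\lambda p_i}$. Then $y\le\theta$, and convexity of $\sinh$ on $[0,\infty)$ gives
\[
|y|=2e^{\lambda(a_i+p_i)/2}\sinh(\lambda|a_i-p_i|/2)\le e^{\lambda p_i/2}\,\theta\,|a_i-p_i|.
\]
Using $\log x\le x-1$ and the monotonicity of $\psi$, we get
\[
\frac1\gamma\log\av{\exp(\gamma e^{\lambda a_i})}\le\av{e^{\lambda a_i}}+\frac{\av{\omega(\gamma y)}}\gamma
\le e^{\lambda p_i}\Big(1+V_i\,\omega(\lambda)+\frac{V_i\theta^2}n\psi(2/\nu)\Big).
\]
Apply Lemma \ref{tens} and Theorem \ref{perm} to $f_i=e^{\lambda a_i}-1$. By AM--GM,
\[
\big(\E e^{\lambda(T-\mu)}\big)^{1/n}\le1+\frac{V\omega(\lambda)}n+\frac{V\theta^2}{n^2}\psi(2/\nu).
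\]
Comparing with the first three terms of the series for $e^{\nu\omega(\lambda)/n}$, we see that \eqref{bmgf} follows from
\begin{equation}\label{last}
V\theta^2\psi(2/\nu)\le\frac{3n}2\omega(\lambda)+\frac{\nu^2}2\omega(\lambda)^2.
\end{equation}
Since $\theta=\lambda+\omega(\lambda)$ and $\lambda^2\le2\omega(\lambda)$, the Cauchy--Schwarz inequality bounds $\theta^2$ by $\frac4{3n}+\frac2{\nu^2}$ times the right side of \eqref{last}. As $V\le n/4$, it remains to check that
\[
\Big(\frac13+\frac{2V}{\nu^2}\Big)\psi(2/\nu)\le1.
\]
If $V\ge\frac12$, then $2V/\nu^2\le\frac13$ and $\psi(2/\nu)\le\psi(1)<\frac32$. If $V<\frac12$, then $2V/\nu^2\le\frac14$ and $\psi(2/\nu)\le\psi(\frac43)<1.65<\frac{12}7$. This proves \eqref{bmgf}.

If all sums with one index fixed are equal, then $a^U=0$ for $|U|=1$, and $V=n\sum_{|U|\ge2}\av{(a^U)^2}$. By \eqref{var} and $V\le n/4$,
\[
\Var(T)\ge V-\frac V{(n-1)^2}\ge V-\frac12.
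\]
So \eqref{bmgf} also holds with $\nu=\Var(T)+2$.
\end{proof}

\begin{remark}
Any array with entries in $[0,1]$ acquires equal sums when the components $a^U$ with $|U|=1$ are subtracted. This leaves $T$ unchanged, and each $a_i$ then takes values in an interval of length $d$. Applying Theorem \ref{benn} to $T_2/3$, we find for every three dimensional array with entries in $[0,1]$ that
\[
\P(|T_2-\E[T_2]|\ge t)\le2\exp\Big\{-\frac{t^2}{2\Var(T_2)+36+2t}\Big\}.
\]
\end{remark}

\section{Conclusion and a Remaining Question}

For arrays with entries in $[0,1]$, the two-sided Bernstein inequality in terms of the mean holds with its classical constants, whatever the size and the dimension. In dimensions three and higher, the Poisson bound has a threshold at mean $1+O(\log n/n)$.

We have not decided whether \eqref{poi} holds for $1\le\mu<\min\{2,1+C_0\log n/n\}$, and the constant $C_0$ given by our proof is large. We conjecture that $\mu\ge1$ suffices for all $n$ and $d$. This agrees with \eqref{varb}, which gives $\Var(T)\le\mu$ throughout that range.

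\end{document}
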